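# Worst-Case Trajectory Prediction for Data-Driven Self-Triggered Control: The Optimal Approximation Exponent Is 1/4 under ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recent data-driven self-triggered state feedback scheme predicts, at each triggering time, the worst trajectory compatible with a noisy measurement. It does so by maximizing the sum of the infinity norms of $L$ predicted states over a Euclidean noise ball. We determine how accurately this problem can be solved in polynomial time, when the offline data are exact and the state dimension is part of the input. A simple algorithm achieves the ratio $1+L^{1/4}$. More generally, the ratio $2+(L/k)^{1/4}$ is achievable in time $S^{O(k)}$, where $S$ is the input size. Conversely, under the Exponential Time Hypothesis (ETH), for all large $L$ and $1\le k\le L^{1/50}$, every deterministic algorithm running in time $O(S^k)$ has ratio $\Omega\big((L/(k\log L))^{1/4}\big)$, even for stable single-input plants. The two bounds differ by a factor $O((\log L)^{1/4})$. The same exponent governs the conservatism of self-triggering laws that certify a bound on the average predicted infinity norm.

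## I. Introduction

A self-triggered controller uses its latest measurement to decide how long the sensor may sleep [2]. When no model is available, the required prediction has to come from data [1], [3]. For state feedback systems, Liu, Sun, Wang, Bullo, and Chen [1] obtain it from the Fundamental Lemma [4] and a norm maximization problem. Among all length-$L$ trajectories compatible with the noisy measurement, they select one whose states have the largest sum of infinity norms.

This problem is solved at every triggering time. It maximizes a convex function, so an efficient exact solution cannot be taken for granted. Bounding each time step separately is easy, but can overestimate the cost by a factor of order $\sqrt L$ (Section V). We ask how much of this loss an efficient method can remove.

For a zero measurement, the optimal value is an operator norm from $\ell_2$ to the mixed space $\ell_1(\ell_\infty)$. When each block has a single row, this is the little Grothendieck problem. Its ratio $\sqrt{\pi/2}$ is achieved by semidefinite programming [5] and is NP-hard to improve [6]. More general norms are studied in [7], [8]. For the related sparse principal component problem, [9] gives approximation algorithms and excludes constant ratios under the Small-Set Expansion Hypothesis. Growing lower bounds for sparse matrix norms are derived from planted-clique hardness in [10]. To our knowledge, the optimal dependence on the number of blocks has not been determined for the $\ell_2\to\ell_1(\ell_\infty)$ norm, even for unstructured matrices.

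The goal of this paper is to determine that dependence for the prediction problem of [1]. Our contributions are the following.

- **c1)** From exact, persistently exciting data, a trajectory within a factor $1+L^{1/4}$ of the worst one can be found in polynomial time. The factor $2+(L/k)^{1/4}$ is achievable in time $S^{O(k)}$ (Theorem 1).
- **c2)** Under ETH, for large $L$ and $k\le L^{1/50}$, this trade-off is optimal among deterministic algorithms up to $O((\log L)^{1/4})$. The hard plants are stable and have one input, and their state dimension is unbounded (Theorem 2).
- **c3)** Under ETH, any deterministic polynomial-time triggering law that certifies a bound on the average predicted infinity norm must, on some instance, sample again immediately, although sleeping for the whole horizon would meet the bound with a margin of $L^{1/4-o(1)}$ (Theorem 3).

*Notation:* $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_\infty$ is the infinity norm or the matrix norm it induces. $H_L(u)$ is the Hankel matrix of depth $L$ of a sequence $u$. A *signed row* of a matrix is a row or its negative, viewed as a column vector. We write $t_+=\max\{t,0\}$, and $e_i$ is the $i$-th standard basis vector. Logarithms are to base two, and degree means total degree.

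## II. Preliminaries and Problem Formulation

### A. Networked control systems

We adopt the state feedback setting of [1, Sec. IV]:
$$
x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^{n_x}. \tag{1}
$$
At a triggering time, the controller receives a measurement $\zeta$ within Euclidean distance $\bar n>0$ of the state. It holds the input $u=K\zeta$ until the next triggering time. The prediction horizon is $L\ge2$.

**Assumption 1** (*Pre-collected data*). The pair $(A,B)$ is controllable. An exact trajectory $\{u^p_t,x^p_t\}_{t=0}^{N-1}$ of (1) is given, and its input is persistently exciting of order $L+n_x+1$. That is, $H_{L+n_x+1}(u^p)$ has full row rank.

With $\mathbf u$ denoting $L$ stacked copies of $K\zeta$, the prediction problem of [1] is
$$
\begin{aligned}
J^*:=\max_{g,h,\bar x}\ &\sum_{i=0}^{L-1}\|\bar x_i\|_\infty\\
\text{s.t. }\ &\begin{bmatrix}\mathbf u\\ \bar x\end{bmatrix}=\begin{bmatrix}H_L(u^p)\\H_L(x^p)\end{bmatrix}g,\qquad \bar x_0+h=\zeta,\qquad\|h\|\le\bar n .
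\end{aligned}\tag{2}
$$

### B. Fundamental Lemma

**Lemma 1** ([4]). Under Assumption 1, the columns of the stacked Hankel matrix in (2) span exactly the length-$L$ trajectories of (1). Moreover, the vectors $(x_t^p,u_t^p)$, $0\le t\le N-2$, span the whole state-input space.

The feasible trajectories of (2) are therefore
$$
\bar x_i=\hat x_i-A^ih,\qquad \hat x_i:=A^i\zeta+\sum_{j<i}A^jBK\zeta,\qquad \|h\|\le\bar n. \tag{3}
$$
Write $J(h)$ for the cost of (3). For rational data, the matrices $A^i$ and the vectors $\hat x_i$ can be computed in polynomial time by linear algebra.

### C. Approximate prediction

An *instance* consists of $L$ and rational $u^p,x^p,K,\zeta,\bar n$ satisfying Assumption 1. Its bit length is $S$. An *$\alpha$-approximation* returns a number $\hat J$ with
$$
\hat J\le J^*\le\alpha\hat J.
$$
This covers methods that return a nearly worst trajectory and, after rescaling, methods that return an upper bound on the cost. All algorithms are deterministic, and square roots of rationals are represented by their squares.

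The next assumption is used only for the lower bounds. It is equivalent to the usual form of ETH by the sparsification lemma [11].

**Assumption 2** (*ETH*). There is $\delta\in(0,1)$ such that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{\delta m})$.

## III. Data-Driven Approximate Trajectory Prediction

For matrices $M_1,\dots,M_T$ with the same number of columns, let
$$
F(y):=\sum_{i=1}^T\|M_iy\|_\infty,\qquad F^*:=\max_{\|y\|\le1}F(y).
$$
Each term of $F(y)$ is the maximum of $v^\top y$ over the signed rows $v$ of $M_i$. Exchanging the maxima gives
$$
F^*=\max\Big\{\Big\|\sum_{i=1}^Tv_i\Big\|:\ v_i\text{ is a signed row of }M_i\Big\}. \tag{4}
$$

Fix an integer $k\ge1$. We test two kinds of *candidates*:

1. all sums of $k$ signed rows of the matrices $M_i$, with repetitions allowed;
2. the vector $y_0=\sum_i r_i$, where $r_i$ is a longest signed row of $M_i$, with its sign chosen so that $r_i^\top\sum_{j<i}r_j\ge0$.

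Let $\hat F$ be the largest value of $F(y)/\|y\|$ over the nonzero candidates, or zero if there are none.

**Lemma 2.** It holds that $\hat F\le F^*\le\big(1-1/k+\sqrt{T/k}\big)^{1/2}\hat F$.

*Proof.* The first inequality is clear. For the second, assume $F^*>0$. Let $v_1,\dots,v_T$ attain (4), and put $\bar v=\sum_iv_i$ and $Q=\sum_i\|v_i\|^2$. The choice of signs gives $\|y_0\|^2\ge\sum_i\|r_i\|^2\ge Q$. Since $F(y_0)\ge\sum_ir_i^\top y_0=\|y_0\|^2$, we obtain $\hat F^2\ge Q>0$.

Let $y$ be the average of $k$ independent uniform draws from the list $v_1,\dots,v_T$. Then
$$
\mathbb Ey=\frac{\bar v}{T},\qquad \mathbb E\|y\|^2=\Big(1-\frac1k\Big)\frac{\|\bar v\|^2}{T^2}+\frac{Q}{kT}.
$$
Since $ky$ is a candidate, $\bar v^\top y\le F(y)\le\hat F\|y\|$. Taking expectations, squaring, and using $Q\le\hat F^2$ gives
$$
\|\bar v\|^4\le\hat F^2\Big[\Big(1-\frac1k\Big)\|\bar v\|^2+\frac Tk\hat F^2\Big].
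$$
Thus $R:=(F^*/\hat F)^2$ satisfies $R^2\le(1-1/k)R+T/k$, and so $R\le1-1/k+\sqrt{T/k}$. ∎

**Algorithm 1** (*Approximate worst-case prediction*).

1. Compute $A^i$ and $\hat x_i$, $0\le i<L$, from the data.
2. For the matrices $A^0,\dots,A^{L-1}$, find a candidate $\hat y$ attaining $\hat F$.
3. Return $\hat J=\max\{J(0),\bar n\hat F\}$ and the costlier of the two trajectories (3) with $h=\pm\bar n\hat y/\|\hat y\|$.

**Theorem 1.** Let Assumption 1 hold, and put $\alpha_k=\big(1-1/k+\sqrt{L/k}\big)^{1/2}$. Algorithm 1 runs in time $S^{O(k)}$, its trajectory is feasible with cost at least $\hat J$, and
$$
\hat J\le J^*\le(1+\alpha_k)\hat J.
$$
The ratio is $1+L^{1/4}$ for $k=1$, and at most $2+(L/k)^{1/4}$ in general.

*Proof.* There are at most $(2n_xL)^k+1$ candidates, and they are compared through the rational numbers $F(y)^2/\|y\|^2$. The triangle inequality gives
$$
\tfrac12\big(J(h)+J(-h)\big)\ge\max\{J(0),F(h)\},
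$$
so the returned trajectory costs at least $\hat J$. By the triangle inequality and Lemma 2, $J^*\le J(0)+\bar nF^*\le(1+\alpha_k)\hat J$. ∎

**Remark 1.** For $k=1$, Lemma 2 adapts the column selection argument of [9] for sparse principal components. Averaging $k$ random draws is Maurey's empirical method [12]. Our main point is that these elementary ideas are already almost optimal.

## IV. Lower Bounds for Prediction and Self-Triggering

We encode a formula by polynomial identities and assign one hyperplane of a finite vector space to each prediction step. The rows available at a step represent solutions of the identities on its hyperplane. A satisfying assignment makes all selected rows overlap, so that their sum in (4) is long. Without one, the sum is at most a constant times longer than a sum of orthogonal rows.

Throughout this section, fix integers $L$ and $s\ge1$ such that
$$
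T:=L-1\ge(d+1)^{48},\qquad d:=48s. \tag{5}
$$
By Bertrand's postulate, there is a prime $q$ with $\sqrt{dT}\le q\le2\sqrt{dT}$. Then
$$
dT\le q^2,\qquad (d+1)^{24}\le q\le L. \tag{6}
$$
Let $\mathbb F$ be the field with $q$ elements. We use two standard facts about a polynomial of degree at most $e<q$ on a $j$-dimensional affine space over $\mathbb F$.

- **(F1)** If it is nonzero, it has at most $eq^{j-1}$ zeros (the Schwartz–Zippel lemma).
- **(F2)** If it vanishes on $t$ distinct hyperplanes, it is divisible by the product of their defining affine functions. In particular, it is zero if $t>e$.

### A. Polynomial encoding

Let $\mathcal P=\{0,\dots,s-1\}^{12}\subset\mathbb F^{12}$, $r=s^{12}$, and $\Lambda=\operatorname{diag}(I_6,-I_6)$. Let $\Gamma$ be the set of affine bijections
$$
\gamma(X)=\Lambda X+p'-\Lambda p,\qquad p,p'\in\mathcal P.
$$
Then $|\Gamma|\le2^{12}r$. For each pair $p,p'\in\mathcal P$, exactly one $\gamma\in\Gamma$ maps $p$ to $p'$.

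**Lemma 3.** Given a 3-CNF formula with $m\ge66r^4$ clauses, one can construct in polynomial time a system of identities for a tuple $f=(f_1,\dots,f_\nu)$ of polynomials of degree at most $d$ on $\mathbb F^{12}$, such that the system is solvable if and only if the formula is satisfiable. Here $\nu\le Cm/r$ for an absolute constant $C$. Each identity has one of the forms
$$
\Psi(X,f(X))=0, \tag{7}
$$
$$
f_j(X)=f_{j'}(\gamma(X)),\qquad\gamma\in\Gamma. \tag{8}
$$
For every such tuple $f$, the left side of (7) is a polynomial of degree at most $4d$.

*Proof.* Delete repeated literals and tautological clauses, and then list every clause twice. Link the occurrences of each variable in a directed cycle, and call the arcs *wires*. There are $W\le6m$ wires. Each joins two different clauses and shares a clause with at most 11 wires, itself included.

*Part a: Placing the clauses.* Place the clauses independently and uniformly at points of $\mathcal P$, and let $W_{pp'}$ count the wires from $p$ to $p'$. Its mean is $W/r^2$. Wires without a common clause are placed independently. Every other ordered pair of wires contributes at most one to the sum of the variances. Hence
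$$
\mathbb E\sum_{p,p'}(W_{pp'}-W/r^2)^2\le11W\le66m.
$$
The method of conditional expectations finds, in polynomial time, a placement for which this sum is at most $66m$. Since $m\ge66r^4$, this placement has $W_{pp'}\le w:=\lfloor7m/r^2\rfloor$ for all $p,p'$.

*Part b: The identities.* For $\gamma\in\Gamma$ and $1\le j\le w$, introduce unknown polynomials $a_{\gamma,j},b_{\gamma,j}$ and the identity
$$
a_{\gamma,j}(X)=b_{\gamma,j}(\gamma(X)).
$$
The $j$-th wire from $p$ to $p'=\gamma(p)$ has *tail value* $a_{\gamma,j}(p)$ and *head value* $b_{\gamma,j}(p')$. At each $p\in\mathcal P$, consider the following equations.

- For each occurrence placed at $p$, the head value of its incoming wire equals the tail value of its outgoing wire. Call the latter the value of the occurrence.
- For each clause placed at $p$, the product over its occurrences of (value minus satisfying value) is zero. The satisfying value is 1 for a positive literal and 0 for a negative one.

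At most $rw$ occurrences lie at $p$. After padding with zero polynomials, these equations therefore read $\Phi_{e,p}(a(p),b(p))=0$ for $1\le e\le2rw$, with $\deg\Phi_{e,p}\le3$.

Let $\chi_p$ be the Lagrange polynomial of $p$ on $\mathcal P$, whose degree is at most $12s=d/4$. Put $Z(t)=\prod_{i=0}^{s-1}(t-i)$. With further unknown polynomials $c_{e,j}$, impose for each $e$ the identity
$$
\sum_{p\in\mathcal P}\chi_p(X)\,\Phi_{e,p}(a(X),b(X))=\sum_{j=1}^{12}Z(X_j)\,c_{e,j}(X). \tag{9}
$$
For $f=(a,b,c)$, this has the form (7), with degree at most $4d$. The number of unknown polynomials is $\nu=2|\Gamma|w+24rw\le Cm/r$.

*Part c: Equivalence.* Suppose the identities hold. Evaluating (9) on $\mathcal P$ gives all the equations of Part b. Hence all occurrences of a variable have the same value, and every clause has an occurrence with its satisfying value. Setting a variable to true exactly when its value is 1 satisfies the formula.

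Conversely, take a satisfying assignment and give each wire the value of its variable. Interpolate these values, with zeros in unused positions, by polynomials $a_{\gamma,j}$ of degree at most $d/4$. Put $b_{\gamma,j}=a_{\gamma,j}\circ\gamma^{-1}$. The left side of (9) then has degree at most $d$ and vanishes on $\mathcal P$. Division by $Z(X_1),\dots,Z(X_{12})$ gives quotients $c_{e,j}$ of degree at most $d$. The remainder has degree less than $s$ in each variable and vanishes on $\mathcal P$, so it is zero. ∎

### B. One hyperplane per prediction step

**Lemma 4.** There are affine hyperplanes $\Pi_1,\dots,\Pi_T$ of $\mathbb F^{12}$ with the following properties.

1. Any four have linearly independent normals.
2. For every $\gamma\in\Gamma$, a nonzero polynomial of degree at most $d$ vanishes on $\Pi_i\cap\gamma^{-1}(\Pi_i)$ for fewer than $11q$ indices $i$.

*Proof.* Take the zero sets of $T$ independent, uniformly random affine functions. Since $T\le q^2$, property 1 fails with probability at most
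$$
\binom T4(1+q+q^2+q^3)\,q^{-12}<\tfrac12 .
$$

Fix $\gamma\in\Gamma$ and a nonzero polynomial $E$ of degree at most $d$. For a random affine function $\ell$, let
$$
Y=\{X:\ell(X)=\ell(\gamma(X))=0\}.
$$
The linear parts of $\ell$ and $\ell\circ\gamma$ are dependent only if the former lies in one of the two eigenspaces of $\Lambda$. This has probability at most $2q^{-6}$. Otherwise $|Y|=q^{10}$.

A point not fixed by $\gamma$ lies in $Y$ with probability $q^{-2}$. There are at most $q^6$ fixed points, and each lies in $Y$ with probability $q^{-1}$. By (F1), the expected number of zeros of $E$ in $Y$ is at most $dq^9+q^5$. Markov's inequality now gives
$$
\Pr[E\text{ vanishes on }Y]\le2q^{-6}+d/q+q^{-5}\le2d/q.
$$
By (6), the probability that this occurs for at least $11q$ indices is at most
$$
\binom{T}{11q}\Big(\frac{2d}{q}\Big)^{11q}\le\Big(\frac{2\mathrm e\,dT}{11q^2}\Big)^{11q}<2^{-11q}.
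$$
There are at most $q^{12+(d+1)^{12}}\le q^{2\sqrt q}\le2^{2q}$ pairs $(\gamma,E)$. Hence property 2 also fails with probability less than $1/2$. ∎

Fix such hyperplanes. They depend only on $L$ and $s$.

A *label on $\Pi_i$* is a $\nu$-tuple $f$ of polynomials of degree at most $d$ on $\Pi_i$ that satisfies every identity (7) at all $X\in\Pi_i$, and every identity (8) whenever both $X$ and $\gamma(X)$ lie in $\Pi_i$. Let $v(f)$ be the real 0–1 indicator vector of its graph
$$
\{(X,f(X)):X\in\Pi_i\}\subset\mathbb F^{12}\times\mathbb F^\nu.
$$
Then $\|v(f)\|^2=q^{11}$. For labels on two different hyperplanes, the inner product counts the points of agreement in the intersection, which has $q^{10}$ points.

Let $V_i$ have as rows the vectors $v(f)$ of all labels on $\Pi_i$. Pad with zero rows, so that every $V_i$ has size $n_y\times n_z$, where
$$
n_y=q^{\nu(d+1)^{11}},\qquad n_z=q^{12+\nu}. \tag{10}
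$$

**Lemma 5.** If the formula is satisfiable, there is a unit vector $z$ with $\|V_iz\|_\infty\ge q^5$ for every $i$. If it is unsatisfiable, then
$$
\max_{\|z\|\le1}\sum_{i=1}^T\|V_iz\|_\infty\le4q^5\sqrt{qT}. \tag{11}
$$

*Proof.* In the satisfiable case, restrict a solution from Lemma 3 to each hyperplane. Let $v_i$ be the resulting rows, and put $\bar v=\sum_iv_i$. For every $i$,
$$
v_i^\top\bar v=\lambda:=q^{11}+(T-1)q^{10}.
$$
Hence $\|\bar v\|^2=T\lambda$, and $z=\bar v/\|\bar v\|$ satisfies $v_i^\top z=\sqrt{\lambda/T}\ge q^5$.

Now let the formula be unsatisfiable. All rows are nonnegative, so the signs in (4) may be taken positive. It thus suffices to bound $\|\sum_{i\in I}v(f^{(i)})\|$ for any $I\subseteq\{1,\dots,T\}$ and any labels $f^{(i)}$ on $\Pi_i$. Form a graph on $I$ by joining two indices when their labels agree on the whole intersection of their hyperplanes.

*Part a: Nonadjacent pairs.* Let $i\ne i'$ be nonadjacent. Some component of $f^{(i)}-f^{(i')}$ is a nonzero polynomial of degree at most $d$ on $\Pi_i\cap\Pi_{i'}$. By (F1),
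$$
v(f^{(i)})^\top v(f^{(i')})\le dq^9. \tag{12}
$$
For each common neighbor $j$, that polynomial vanishes on $\Pi_i\cap\Pi_{i'}\cap\Pi_j$. By property 1 of Lemma 4, these sets are distinct hyperplanes of $\Pi_i\cap\Pi_{i'}$. By (F2), $i$ and $i'$ have at most $d$ common neighbors.

*Part b: Every clique has fewer than $11q$ vertices.* Number the vertices of a clique $1,2,\dots$, and let the affine function $\ell_i$ define $\Pi_i$. We first construct a tuple $f$ of degree at most $d$ on $\mathbb F^{12}$ that extends all labels of the clique.

Start with any extension of $f^{(1)}$ of degree at most $d$, and suppose that $f$ extends the first $t-1$ labels. On $\Pi_t$, the difference $f^{(t)}-f$ vanishes on the distinct hyperplanes $\Pi_t\cap\Pi_i$, $i<t$. By (F2), it equals $\psi\prod_{i<t}\ell_i$, where each component of $\psi$ is zero or has degree at most $d-t+1$. Extend $\psi$ to $\mathbb F^{12}$ without raising its degree. Then $f+\psi\prod_{i<t}\ell_i$ has degree at most $d$ and extends the first $t$ labels. This completes the induction.

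Suppose the clique has at least $11q$ vertices. The left side of each identity (7) has degree at most $4d<q$ and vanishes on all hyperplanes of the clique, so it is zero by (F2). For each identity (8), the polynomial $f_j-f_{j'}\circ\gamma$ vanishes on $\Pi_i\cap\gamma^{-1}(\Pi_i)$ for all $i$ in the clique, so it is zero by property 2 of Lemma 4. By Lemma 3 the formula is satisfiable, a contradiction.

*Part c: Counting edges.* Let $D_i$ be the number of neighbors of $i$. Call a neighbor of $i$ *heavy* if it is adjacent to more than $(D_i+d)/2$ neighbors of $i$. Two heavy neighbors have more than $d$ common neighbors, so they are adjacent by Part a. By Part b, fewer than $11q$ neighbors of $i$ are heavy.

Each remaining neighbor is nonadjacent to at least $(D_i-d-2)/2$ other neighbors of $i$. Since $d+2\le11q$, the neighborhood of $i$ contains at least $(D_i-11q)_+^2/2$ ordered nonadjacent pairs of distinct vertices. By Part a, each such pair lies in at most $d$ neighborhoods. Therefore
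$$
\sum_{i\in I}(D_i-11q)_+^2\le2dT^2\le2Tq^2.
$$
The Cauchy–Schwarz inequality gives $\sum_iD_i\le(11+\sqrt2)Tq\le13Tq$.

Finally, separate the diagonal, adjacent, and nonadjacent pairs. By (12) and (6),
$$
\Big\|\sum_{i\in I}v(f^{(i)})\Big\|^2\le Tq^{11}+13Tq\cdot q^{10}+T^2dq^9\le15\,Tq^{11},
$$
which proves (11). ∎

### C. Realization by a single-input plant

**Lemma 6.** Let $V_1,\dots,V_T$, with $T\ge2$, be any 0–1 matrices of size $n_y\times n_z$ with at most $\rho\ge1$ ones per row. Let $\omega\ge1$ be an integer. There is a nonnegative, strictly lower triangular matrix $A$ of order $n_x=Tn_z+n_y$ such that $(A,e_1)$ is controllable and
$$
\Big|\,\|A^ix\|_\infty-\omega^2\|V_iz_1\|_\infty\Big|\le3\omega T\rho,\qquad1\le i\le T, \tag{13}
$$
for all $x=(z_1,\dots,z_T,y)$ with $\|x\|\le1$. The entries of $A$ are explicit rationals, whose common denominator and row sums are bounded in terms of $T,\rho,\omega$ alone.

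*Proof.* Define $A_0$ by the updates
$$
z_1^+=0,\qquad z_2^+=\omega z_1,\qquad z_{j+1}^+=z_j\quad(2\le j<T),
$$
$$
y^+=\omega^2V_1z_1+\omega\sum_{j=2}^TV_jz_j.
$$
At time $i\in\{1,\dots,T\}$, the initial block $z_1$ contributes exactly $\omega^2V_iz_1$ to the last block, and at most $\omega$ in absolute value to every other entry. The remaining initial blocks together contribute at most $\omega T\rho$ to every entry. So $A_0$ satisfies (13) with right side $2\omega T\rho$.

Note that $\|A_0\|_\infty\le\kappa:=\omega^2T\rho$. Let $U$ have ones on the first subdiagonal and zeros elsewhere, and put
$$
A=A_0+\varepsilon U,\qquad\varepsilon=\frac1{T(\kappa+1)^T}.
$$
Telescoping gives $\|A^i-A_0^i\|_\infty\le i\varepsilon(\kappa+1)^{i-1}\le1$ for $i\le T$, which proves (13). The matrix $A$ is strictly lower triangular with a positive first subdiagonal. Hence $[e_1\ \ Ae_1\ \cdots\ A^{n_x-1}e_1]$ is triangular with a nonzero diagonal. ∎

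**Theorem 2.** Let Assumption 2 hold. There are constants $c_0>0$ and $L_0$ with the following property. For every fixed $L\ge L_0$ and every $1\le k\le L^{1/50}$, no algorithm running in time $O(S^k)$ on instances of horizon $L$ approximates (2) within the factor
$$
\alpha^*(L,k):=c_0\Big(\frac{L}{k\log L}\Big)^{1/4}.
$$
This holds even for single-input plants with nilpotent $A$, and with $K=0$, $\zeta=0$, and $\bar n=1$.

*Proof.* First let $L$ and $s$ be any fixed integers satisfying (5). Formulas with $m<66r^4$ can be decided directly. For the others, build the matrices $V_i$ of Lemma 5, and apply Lemma 6 with $\rho=q^{11}$ and $\omega=3Tq^{11}$. The error in (13) is then $\omega^2$. Put $B=e_1$, $K=0$, $\zeta=0$, $\bar n=1$, and $\Theta=\omega^2q^5$.

To generate the data, let $N_0=L+n_x+1$ and $N=2N_0-1$. Start from $x_0^p=0$ and apply a unit impulse at time $N_0-1$. Then $H_{N_0}(u^p)$ is a permutation matrix, so Assumption 1 holds.

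*Part a: The gap.* If the formula is satisfiable, Lemmas 5 and 6 give a unit vector $x$ with
$$
\|A^ix\|_\infty\ge\Theta-\omega^2>\Theta/2,\qquad1\le i\le T. \tag{14}
$$
By (3), $J^*>T\Theta/2$. If the formula is unsatisfiable, the same lemmas and $T+1\le q^5$ give
$$
J^*\le1+T\omega^2+4\Theta\sqrt{qT}\le5\Theta\sqrt{qT}. \tag{15}
$$
The ratio of the two thresholds is
$$
\Delta:=\frac1{10}\sqrt{\frac Tq}\ \ge\ \frac1{10\sqrt2}\Big(\frac{T}{48s}\Big)^{1/4}\ \ge\ \frac1{45}\Big(\frac Ls\Big)^{1/4}. \tag{16}
$$
A $\Delta$-approximation therefore returns $\hat J>5\Theta\sqrt{qT}$ exactly when the formula is satisfiable.

*Part b: The running time.* The hyperplanes are a fixed finite object. Since $\nu\le Cm/s^{12}$ and $d+1\le49s$, we have $\nu(d+1)^{11}\le C'm/s$ with $C'$ absolute. By (10) and $q\le L$, it follows that $n_x=O(L^{C'm/s})$.

The labels on each hyperplane are listed by testing at most $n_y$ polynomial tuples. Each nonzero data state is $A^je_1$ for some $j<n_x$, and its entries have $O(n_x)$ bits. The instance is thus built in time polynomial in $n_x$ and $m$, with an absolute exponent. Consequently, both the construction time and $S$ are
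$$
O\big(L^{C_0m/s}\big)
$$
for an absolute constant $C_0\ge1$. The implied constant may depend on $L$ and $s$.

*Part c: The parameters.* Given $L$ and $k$, choose $s=\lceil C_0k\log L/\delta\rceil$. Since $k\le L^{1/50}$, condition (5) holds for all $L\ge L_0$, with $L_0$ independent of $k$. For $c_0=(\delta/(2C_0))^{1/4}/45$, (16) gives $\Delta\ge\alpha^*(L,k)$. An algorithm as in the statement would decide satisfiability in time $O(L^{C_0km/s})=O(2^{\delta m})$, contradicting Assumption 2. ∎

Because $L$ is fixed in Theorem 2, the bound also applies to running times $\phi(L)S^k$, for any function $\phi$.

### D. Self-triggering mechanism

In the simulations of [1, Sec. V-B], the average norm of the predicted trajectory must also stay below a threshold. We consider this test with the infinity norm of (2), enforced for all admissible noise. With $\bar x_i$ as in (3), define
$$
\bar J_\tau:=\max_{\|h\|\le\bar n}\frac1\tau\sum_{i=1}^\tau\|\bar x_i\|_\infty,\qquad 1\le\tau\le L-1 .
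$$
A *triggering law* maps an instance and a rational threshold $\beta>0$ to an inter-triggering time $\tau\in\{1,\dots,L-1\}$. The bits of $\beta$ are counted in $S$.

The law is *sound* if $\bar J_\tau\le\beta$ whenever it returns $\tau\ge2$. Sampling again at the next step is thus always permitted. The law is *$\alpha$-permissive* if it returns $\tau\ge\tau'$ whenever $\alpha\bar J_{\tau'}\le\beta$.

**Theorem 3.** Let Assumption 1 hold.

1. There is a sound, $(1+\lceil L^{1/4}\rceil)$-permissive law that runs in polynomial time.
2. Let Assumption 2 hold as well, and let $L$ and $k$ be as in Theorem 2. Every sound law running in time $O(S^k)$ returns $\tau=1$ on some instance of horizon $L$ for which $\bar J_{L-1}\le\beta/\alpha^*(L,k)$.

*Proof.* Put $\alpha=1+\lceil L^{1/4}\rceil$. The proof of Theorem 1, applied with $k=1$ to the matrices $A,\dots,A^\tau$, gives estimates $\hat J_\tau\le\bar J_\tau\le\alpha\hat J_\tau$. Return the largest $\tau$ with $\alpha\hat J_\tau\le\beta$, or 1 if there is none. This law is sound and $\alpha$-permissive.

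For the second claim, use the instances of Theorem 2 with $\beta=\Theta/2$. If the formula is satisfiable, (14) gives $\bar J_\tau>\beta$ for every $\tau$, so a sound law returns 1. If it is unsatisfiable, (15) gives
$$
\bar J_{L-1}\le5\Theta\sqrt{q/T}=\beta/\Delta\le\beta/\alpha^*(L,k).
$$
A sound law returning $\tau\ge2$ on all instances of the latter kind would decide satisfiability in time $O(2^{\delta m})$. ∎

**Remark 2** (*Scope*). The lower bounds concern finding the worst trajectory and certifying its cost. They do not say that self-triggered stabilization is hard. Indeed, the triangle inequality bounds the prediction error around any feasible trajectory, including the one with $h=0$. The hard plants have large transients, and their dimension is much larger than $L$.

**Remark 3** (*Novelty*). Several ingredients of the reduction are borrowed.

- Vector-valued low-degree encodings with interpolated constraints were used to obtain gap problems from ETH in [13]. The certificate (9) for vanishing on a grid is standard [14].
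- The near-transitivity of the consistency graph and the gluing of cliques, in Parts a and b of Lemma 5, come from the plane test of Raz and Safra [15]. See [16] for a sharp analysis of a related test.
- Part c of Lemma 5 is a Kővári–Sós–Turán count, as in the study of induced Turán numbers [17].

Nearly optimal ETH hardness is known for general two-variable constraint problems [18]. There, the payoffs need not be inner products of vectors, as they must be in (4). What is new here is a family of about $q^2/d$ hyperplanes that enforces all the identities and leaves only $O(Tq)$ consistent pairs when the formula is unsatisfiable. This balance produces the exponent $1/4$, and Lemma 6 transfers it to trajectories of a linear system.

## V. An Example

We compare Algorithm 1 with the stepwise bound $\sum_i\max_{\|h\|\le\bar n}\|\bar x_i\|_\infty$. Take any $L\ge3$, and apply Lemma 6 with $T=L-1$, $\rho=1$, and $V_i=e_i^\top\in\mathbb R^{1\times T}$. Let $\zeta=0$ and $\bar n=1$, and let $\omega\to\infty$.

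By (13), the longest row of $A^i$ has norm $\omega^2+O(\omega)$ for $1\le i\le T$. The stepwise bound is therefore $T\omega^2+O(\omega)$. However, one noise vector must serve all steps, so
$$
J^*=\omega^2\max_{\|z\|\le1}\sum_{i=1}^T|e_i^\top z|+O(\omega)=\sqrt T\,\omega^2+O(\omega).
$$
The stepwise bound thus overestimates the cost by a factor tending to $\sqrt{L-1}$. The candidate $y_0$ alone gives $\hat J\ge\sqrt T\,\omega^2-O(\omega)$, so Algorithm 1 returns an asymptotically worst trajectory.

## VI. Conclusions

The norm maximization problem of [1] can be approximated from exact data within $1+L^{1/4}$ in polynomial time. Under ETH, and with unrestricted state dimension, no deterministic polynomial-time method improves the exponent $1/4$. The same holds for the margin needed by sound triggering laws that test the average predicted infinity norm. A factor of order $(\log L)^{1/4}$ remains between the upper and lower bounds. We also leave open whether the lower bound follows from $\mathrm P\ne\mathrm{NP}$ alone.
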